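# Sample-Size Robustness of Model Reusability Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synergistic learning trains a task-model metric on target datasets of one size $n$, and the metric is then used to rank pre-trained models from datasets of another size $m$. We ask what the ranking risk at size $n$ guarantees at size $m$, with no assumption on tasks or features. For the mean-pooled cosine metric and every $m>n$, we determine the worst-case amplification of the risk up to a universal additive constant, at every risk level. Over all risk levels, with $d=m-n$, it is
$$\max\Big\{\frac mn,\ \frac md\Big(1-\frac1d\Big)^{d-1}\Big\}+O(1).$$
It equals $m/n$ exactly when $m=2n$ or $m>7n/3$. A few extra examples can therefore do far more harm than doubling the dataset. For $m<n$, the risk can grow to order its $\lceil n/m\rceil$-th root, and no further. Finally, among all ways of randomizing the training size, drawing size $k$ with probability proportional to $1/k$ gives the unique best guarantee for the sizes $1,\dots,K$.

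## 1 Introduction

Model reusability evaluation (MRE) predicts which pre-trained model will transfer best to a target task. For small target datasets, Ding et al. [2022] proposed synergistic learning. Its basic model averages the features of the target examples and scores each pre-trained model by a cosine distance to this average.

This model accepts any number of examples. Its ground truth is also assumed to depend on the task only, so one ranking is correct for every sample. Ding et al. accordingly train with $K=10$ and test with $K$ between 1 and 20. Their theory does not address this change of size.

One might expect that testing with more examples is safe, especially if the two sizes are close. We show that nearby sizes are among the least safe, and we quantify the effect.

**Problem formulation.** We define the amplification factor between two sample sizes, and the guarantee offered by a random training size.

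**Theoretical analysis.** We determine the factor within an additive constant for all $m>n$ and all risk levels, and its maximum exactly for $m>7n/3$. These results are also distribution-free inequalities between the tails of two sample means.

**Learning method.** We identify the minimax distribution of training sizes. Its factor is logarithmic in the range of test sizes, while that of any fixed size is at least linear.

## 2 Problem Setup

### 2.1 The MRE Model

A task $\mu\sim\mathcal T$ is a distribution over observations, and models $h\sim\mathcal M$ are drawn independently of it. The ground truth $v^*(\mu,h)$ does not depend on the sample or its size, and smaller values are better. On a dataset $S=(z_1,\dots,z_K)\sim\mu^K$, the basic model outputs
$$\hat v(S,h)=1-\cos\Big(\frac1K\sum_{i=1}^Kg(z_i),\ \phi_h\Big).$$
Here $g$ is any measurable feature map, $\phi_h\ne0$ represents the model, and $\cos(0,\cdot)=0$. An *instance* is a choice of $(\mathcal T,\mathcal M,v^*,g,\phi)$. Its *ranking risk* at size $K$ is
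$$R_K=\Pr\big[\hat v(S,h)\ge\hat v(S,h')\ \big|\ v^*(\mu,h)<v^*(\mu,h')\big].$$
As in Ding et al., tied scores count as errors. Without ties, $1-2R_K$ is the expected Kendall coefficient on a task, which is their evaluation measure.

### 2.2 Changing the Sample Size

For $\varepsilon\in(0,1]$, define the *amplification factors*
$$C_\varepsilon(n,m)=\sup\{R_m/\varepsilon:\ R_n\le\varepsilon\},\qquad C(n,m)=\sup_\varepsilon C_\varepsilon(n,m),$$
where the first supremum is over instances. Thus $C(n,m)$ is the least constant for which $R_m\le C R_n$ always holds.

A *schedule* $\pi$ is a distribution over training sizes, with risk $R_\pi=\sum_k\pi_kR_k$. Its *factor* on $[K_0,K_1]$ is the least $\Lambda$ such that $R_m\le\Lambda R_\pi$ for all instances and all $K_0\le m\le K_1$.

## 3 Theoretical Analysis

All proofs are in Section A. The main result concerns testing with more examples.

**Theorem 3.1.** *Let $1\le n<m$, $d=m-n$ and $\varepsilon\in(0,1]$. Put*
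$$U=\frac{1-(1-\varepsilon)^{m/n}}{\varepsilon},\qquad V=\max_{\varepsilon^{1/n}\le q\le1}m(1-q)q^{d-1}.$$
*Then*
$$\max\{U,V\}\le C_\varepsilon(n,m)\le\max\{U,V\}+57.$$
*Consequently, with $0^0=1$,*
$$0\le C(n,m)-\max\Big\{\frac mn,\ \frac md\Big(1-\frac1d\Big)^{d-1}\Big\}\le57.$$

The two terms describe two failures. Behind $U$ is a rare misleading example that overrides all others, which a larger dataset is more likely to contain. Behind $V$ is an informative example that outweighs $n-1$ weakly misleading examples but not $m-1$ of them. Up to the additive constant, no task does worse than these two.

For fixed $\varepsilon$ and $d/n\to0$, we have $V\to\ln(1/\varepsilon)$. So a vanishing relative increase of the sample can raise the risk from $\varepsilon$ to about $\varepsilon\ln(1/\varepsilon)$. Over all risk levels, $C(n,n+d)\sim n/(ed)$ when $1\ll d\ll n$.

When $m$ is well above $n$, the additive constant disappears.

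**Theorem 3.2.** *If $m=2n$ or $m>7n/3$, then $C(n,m)=m/n$. If $n<m<2n$, then*
$$C(n,m)\ge\frac{m(m-1)}{n(n-1)}>\frac mn.$$

For $m\ge3n$, the proof uses the recently proved Manickam–Miklós–Singhi (MMS) conjecture [Fan and Chen, 2026, Wen and Lv, 2026]. For $7n/3<m<3n$, it uses the computer-assisted extension by Liu [2026]. None of our other theorems depends on these preprints.

With fewer test examples, there is no linear guarantee.

**Theorem 3.3.** *Let $m<n$ and $j=\lceil n/m\rceil$, and set $C(n,n)=1$. Then*
$$R_m\le\big(C(n,jm)\,R_n\big)^{1/j}.$$
*No bound $R_m\le c\,R_n^\alpha$ with $\alpha>1/j$ holds for all instances.*

The training objective of Ding et al. also compares scores across independent tasks $\mu,\mu'$. Its conditional 0–1 risk is
$$\tilde R_K=\Pr\big[\hat v(S,h)\ge\hat v(S',h')\ \big|\ v^*(\mu,h)<v^*(\mu',h')\big],\qquad S'\sim\mu'^K.$$
Nothing like Theorem 3.1 holds for this risk.

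**Proposition 3.4.** *For all $n<m$ and $\eta>0$, some instance has $\tilde R_n=0$ and $\tilde R_m\ge1-\eta$.*

## 4 Learning Method

These results suggest comparing models within a task and randomizing the training size. Write $H_K=\sum_{k\le K}1/k$.

**Theorem 4.1.**

1. *The least factor of a schedule on $[1,K_1]$ is $H_{K_1}$. It is attained only by the harmonic schedule $\pi_k=1/(kH_{K_1})$, $k\le K_1$.*
2. *For $K_0\ge2$, the optimal factor on $[K_0,K_1]$ lies between $1+H_{K_1}-H_{K_0}$ and $17+H_{\lfloor K_1/t\rfloor}$, where $t=\lfloor K_0/2\rfloor$. Hence it is $\ln(K_1/K_0)+O(1)$.*
3. *Every fixed training size has factor at least $K_1/K_0$.*

Part 1 leads to the following variant of synergistic learning.

**Algorithm 1 (harmonic synergistic learning).** Repeat:

1. Draw a task $\mu$ and models $h,h'$, conditioned on $v^*(\mu,h)<v^*(\mu,h')$.
2. Draw $k\le K_1$ with probability proportional to $1/k$, and draw $S\sim\mu^k$.
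3. Take a gradient step on $[\hat v(S,h)-\hat v(S,h')+\gamma]_+$.

If the population loss is $\ell$, then $R_\pi\le\ell/\gamma$. Therefore $R_m\le H_{K_1}\ell/\gamma$ for every $m\le K_1$.

The proof gives two extensions. The bound $H_{K_1}R_\pi$ remains valid when the user decides adaptively when to stop collecting data, up to $K_1$ examples. Part 1 also holds for the risk of missing the best model in a finite zoo of any size.

## 5 Numerical Illustration

The table evaluates the results at the training size $n=10$ of Ding et al.

| Test size $m$ | Worst-case behavior |
|---|---|
| 1 | $R_1\le R_{10}^{1/10}$, with optimal exponent |
| 5 | $R_5\le R_{10}^{1/2}$, with optimal exponent |
| 11 | factor at least 11 |
| 19 | factor at least 3.8 |
| 20 | factor exactly 2 |
| $m\ge24$ | factor exactly $m/10$ |

The harmonic schedule on $[1,20]$ has factor $H_{20}<3.6$ at all twenty sizes. It uses $20/H_{20}<5.6$ examples per training dataset on average.

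## 6 Related Work

**Changing the sample size.** Cao et al. [2020] analyze shot mismatch in prototypical networks through moments of the features. Levin et al. [2025] study size generalization through continuity of the network. Jiang et al. [2026] prove sample-size transfer for mean-pooled estimators under squared loss and regularity conditions. Variable training sizes are established practice [Triantafillou et al., 2020]. Our bounds concern the 0–1 risk, need no regularity, and come with matching examples.

**Tails of sample means.** Convex losses of an average decrease with the sample size. Tail probabilities need not, as Mattei and Garreau [2025] discuss for ensembles. Montgomery-Smith [1993] compares tails of norms of i.i.d. sums at the cost of changing the threshold. Bellec and Fritz [2024] optimize the probability of a linear inequality over i.i.d. laws. The cyclic-shift bound behind Theorem 4.1 is classical [Spitzer, 1956]. Our contribution there is the minimax statement.

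**Nonnegative subset sums.** The closest results bound the proportion of nonnegative $n$-sums among $m$ numbers with nonnegative total. Conditioning on the sample turns them into the best earlier bounds on $C(n,m)$ that we know. Liu's theorem gives $m/n$ for $m>10n/3$ and, by taking complements, $m/d$ for $d<3m/10$. Fan and Chen [2026, Proposition 3.3] give $2(m-1)/\min\{n,d\}$ in general.

Conditioning alone cannot give our results. The MMS inequality is false at $m=3n+1$ for $n\ge3$, where Theorem 3.2 holds. Also, a list with one very negative entry has proportion exactly $d/m$, so conditioning misses both the factor $1/e$ and the dependence on $\varepsilon$ in Theorem 3.1. Our Lemma A.3 is related to the stability theorem of Fan and Chen, but stays informative when the proportion is far above its minimum.

## 7 Limitations and Future Work

**Exact constants.** We have not determined $C(n,m)$ exactly for $n<m\le7n/3$, $m\ne2n$, and the constant 57 is not optimized. We conjecture that $C(n,m)=m/n$ for all $m\ge2n$.

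**Worst-case scope.** The factors range over all instances. They describe what a training risk certifies. They do not show that the harmonic schedule improves accuracy on typical tasks, and we report no experiments.

**Other architectures.** The attention-based classification model of Ding et al. is nonlinear in the pooled features and is not covered.

## References

P. C. Bellec and T. Fritz. Optimizing over iid distributions and the Beat the Average game. arXiv:2412.15179, 2024.

T. Cao, M. Law, and S. Fidler. A theoretical analysis of the number of shots in few-shot learning. *ICLR*, 2020.

Y.-X. Ding, X.-Z. Wu, K. Zhou, and Z.-H. Zhou. Pre-trained model reusability evaluation for small-data transfer learning. *NeurIPS*, 2022.

L. Fan and Y. Chen. A proof of the Manickam–Miklós–Singhi conjecture. arXiv:2611.41040, 2026.

S. He, Z.-Q. Luo, J. Nie, and S. Zhang. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM J. Optim.*, 19, 2008.

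H. Jiang, Y. Wang, and Y. Yang. Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119, 2026.

E. Levin, Y. Ma, M. Díaz, and S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.

S. Liu. The sharp uniform constant in the Manickam–Miklós–Singhi problem. arXiv:2612.40513, 2026.

P.-A. Mattei and D. Garreau. Are ensembles getting better all the time? *JMLR*, 2025.

S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random variables. arXiv:math/9310214, 1993.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82, 1956.

E. Triantafillou et al. Meta-Dataset: A dataset of datasets for learning to learn from few examples. *ICLR*, 2020.

J. Wen and B. Lv. Counting nonnegative $k$-sums: The Manickam–Miklós–Singhi conjecture and beyond. arXiv:2612.12625, 2026.

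## A Theoretical Results

### A.1 Reduction to Random Walks

For i.i.d. real variables $X_i$, write $W_K=X_1+\dots+X_K$ and $a_K=\Pr(W_K\ge0)$.

**Lemma A.1.** *Every risk sequence $(R_K)$ is a mixture of sequences $(a_K)$. Every finite mixture of such sequences is the risk sequence of an instance.*

*Proof.* Fix $\mu,h,h'$ and put
$$X_i=\big\langle g(z_i),\ \phi_{h'}/\|\phi_{h'}\|-\phi_h/\|\phi_h\|\big\rangle.$$
Both cosines divide by the same norm of the averaged feature, so an error occurs exactly when $W_K\ge0$. The law of $(\mu,h,h')$ does not depend on $K$, which gives the first claim.

Conversely, take real observations, $g(z)=(0,z,1)$, and two models with $\phi_h=(1,0,0)$ and $\phi_{h'}=(0,1,0)$. Let $h$ be better on every task. Then $X_i=z_i$, and we use one task for each component of the mixture. ∎

Let $P_{m,p}$ be the law equal to $m-1$ with probability $p$ and to $-1$ otherwise. Under this law,
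$$a_K=\Pr\big(\mathrm{Bin}(K,p)\ge K/m\big).\tag{1}$$

### A.2 Two Sampling Lemmas

We write $w(B)=\sum_{i\in B}w_i$ and $\kappa=2\sqrt3-3>0.46$. We use the following inequality of He et al. [2008]: a nonzero centered variable $Z$ with finite fourth moment satisfies
$$\Pr(Z\le0)\ge\kappa\,(\mathbb EZ^2)^2/\mathbb EZ^4.$$
The first lemma is a routine consequence.

**Lemma A.2.** *Let $w\in\mathbb R^N$ be nonzero with zero sum and $|w_i|\le L$. Let $Z$ be its sum over a uniform $k$-subset, where $1\le k<N$. Put $\sigma^2=\mathbb EZ^2$. Then*
$$\Pr(Z\le0)\ge\frac{\kappa\sigma^2}{3\sigma^2+L^2}\qquad\text{and}\qquad\Pr(Z\le0)\ge\frac{\kappa}{3+N^2/(k(N-k))}.$$

*Proof.* Put $D=k(N-k)$, $\lambda=D/(N(N-1))$ and $s_r=\sum_iw_i^r$, so that $\sigma^2=\lambda s_2$. For the first bound, it suffices to show $\mathbb EZ^4\le3\sigma^4+L^2\sigma^2$. If $k\in\{1,N-1\}$, this follows from $|Z|\le L$.

Otherwise $N\ge4$. The standard moment formula (see Fan and Chen [2026, Lemma 3.4]) is
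$$\mathbb EZ^4=\lambda\big[3\theta s_2^2+(1-6\theta)s_4\big],\qquad\theta=\frac{D-N+1}{(N-2)(N-3)}\ge0.$$
Write $s_4=s_2^2/N+\zeta$, where $0\le\zeta\le L^2s_2$. Then
$$\mathbb EZ^4\le\lambda s_2^2\,\frac{3D-2N}{N(N-3)}+L^2\sigma^2.$$
The fraction is at most $3\lambda$ exactly when $3D\le N(N-1)$. This holds because $D\le N^2/4$ and $N\ge4$.

For the second bound, take $L=\max_i|w_i|$ and use $\sigma^2\ge DL^2/N^2$. ∎

The second bound is trivially true for $w=0$, and by symmetry it also holds for $\Pr(Z\ge0)$. Given $X_1,\dots,X_m$ with $W_m\ge0$, apply it to $w_i=X_i-W_m/m\le X_i$. A uniform $n$-subset of the sample is again i.i.d., so averaging gives
$$a_m\le\kappa^{-1}\Big(3+\frac{m^2}{n(m-n)}\Big)a_n.\tag{2}$$
In particular,
$$a_r\le17a_n\qquad(2n\le r<3n).\tag{3}$$

The next lemma is the key step. If small subsets rarely have nonpositive sum, then including the smallest entry almost always makes the sum nonpositive.

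**Lemma A.3.** *Let $w\in\mathbb R^m$ have zero sum, and let $i_0$ index a smallest entry. Let $B$ be a uniform $d$-subset with $1\le d\le m/4$, and put $\rho=\Pr(w(B)\le0)$. Then*
$$\Pr\big(w(B)>0\ \big|\ i_0\in B\big)\le50\rho.$$

*Proof.* We may assume $w\ne0$ and $\rho<1/50$. Scale so that $w_{i_0}=-1$, and put $\delta=d/m$.

*Step 1: separate the largest entries.* Let $j=\lfloor m/(2d)\rfloor\ge2$. Let $J$ index $j$ largest entries, with $i_0\notin J$, and let $I$ be its complement. Then $N:=|I|\ge m/2\ge2d$.

Let $-u$ be the mean of $w$ on $I$, so $u\ge0$. Put
$$b_i=(w_i+u)\mathbf 1_{i\in I},\qquad c_i=(w_i+u)\mathbf 1_{i\in J},\qquad M=du.$$
Then $w_i=b_i+c_i-u$, $\sum b_i=0$, $c_i\ge0$ and $\sum c_i=mu$. Since $m/d<2(j+1)\le3j$,
$$-1\le b_i\le\min_{l\in J}c_l\le mu/j\le3M.$$
Thus $|b_i|\le L:=\max\{1,3M\}$.

*Step 2: both parts are small.* We have $\Pr(B\subseteq I)\ge1-j\delta\ge1/2$. Conditionally on this event, $w(B)=Z-M$, where $Z=b(B)$ is centered with variance
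$$v=\frac{d(N-d)}{N(N-1)}\sum b_i^2\ \ge\ \delta(1-\delta)\sum b_i^2.\tag{4}$$
The inequality uses $\delta\le d/N\le1/2$. Hence $p:=\Pr(Z\le M)\le2\rho<1/25$, which forces $v>0$.

Cantelli's inequality gives $p\ge M^2/(M^2+v)$. Lemma A.2 gives $p\ge\kappa v/(3v+L^2)$. Since $\kappa-3p>1/3$, these imply
$$M^2\le\frac{pv}{1-p}\le\frac v{24},\qquad v\le3pL^2.$$
If $L=3M$, then $v\le27pv/24<v$, which is impossible. So $L=1$, and therefore
$$v\le3p,\qquad M\le2p.$$

*Step 3: condition on $i_0\in B$.* Now $B'=B\setminus\{i_0\}$ is a uniform $(d-1)$-subset of the other indices. Each is included with probability $r=(d-1)/(m-1)\le\delta$. By the variance formula for sampling without replacement and by (4),
$$\mathbb Ec(B')\le M,\qquad\mathbb Eb(B')=r(1-u)\le\tfrac14,\qquad\operatorname{Var}b(B')\le r\sum b_i^2\le\tfrac43v.$$
Also $w(B)\le-1+b(B')+c(B')$. So $w(B)>0$ requires $c(B')>1/4$ or $b(B')-\mathbb Eb(B')>1/2$. By the Markov and Chebyshev inequalities, this has probability at most
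$$4M+\tfrac{16}3v\le24p\le48\rho.\qquad∎$$

### A.3 Proof of Theorem 3.1

**Lower bounds.** Under $P_{m,p}$, (1) gives $a_K=1-(1-p)^K$ for $K\le m$. Choosing $p$ so that $a_n=\varepsilon$ gives $C_\varepsilon\ge U$.

Next let $X=1$ with probability $q\ge\varepsilon^{1/n}$, and $X=3/2-m$ otherwise. One negative term makes $W_n$ negative, while exactly one negative term leaves $W_m$ positive. Hence
$$a_n=q^n,\qquad a_m\ge m(1-q)q^{m-1}.$$
Give this task weight $\varepsilon/q^n$, and give the remaining weight to $X\equiv-1$. Then $R_n=\varepsilon$ and $R_m\ge\varepsilon m(1-q)q^{d-1}$. So $C_\varepsilon\ge V$.

**Upper bound, Case 1: $4n/3\le m\le4n$.** Here $m^2/(nd)\le16/3$, so (2) gives $C_\varepsilon\le19$.

**Case 2: $m>4n$.** Write $m=kn+r$ with $2n\le r<3n$. Split the sample into $k$ blocks of size $n$ and one of size $r$. If $W_m\ge0$, some block has nonnegative sum. By (3),
$$a_m\le1-(1-a_n)^{m/n}+17a_n.$$
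The right side is concave and increasing in $a_n$. Lemma A.1 and Jensen's inequality give $C_\varepsilon\le U+17$.

**Case 3: $m<4n/3$.** Now $\delta=d/m<1/4$. Represent $X_i=Q(\xi_i)$, where $Q$ is nonincreasing and the $\xi_i$ are independent and uniform on $(0,1)$. Independently choose a uniform $d$-subset $B$ of $[m]$, with complement $A$. Put $s=\max_{i\in A}\xi_i$ and
$$E=\{X(A)\ge0,\text{ and exactly one }i\in B\text{ has }\xi_i>s\}.$$
We estimate $\Pr(E)$ in two ways.

First, condition on $A$ and its variables. With $f(s)=m(1-s)s^{d-1}$,
$$\Pr(E)/\delta=\mathbb E\big[\mathbf 1_{X(A)\ge0}\,f(s)\big].\tag{5}$$

Second, condition on $\xi=(\xi_1,\dots,\xi_m)$ and suppose $W_m\ge0$. Let $i_0,i_1$ index the largest and second largest $\xi_i$. Put $w_i=X_i-W_m/m$ and $\rho=\Pr(w(B)\le0\mid\xi)$. Then $w_{i_0}$ is a smallest entry, and $w(B)\le0$ implies $X(A)\ge0$.

Thus $E$ occurs whenever $i_0\in B$, $i_1\notin B$ and $w(B)\le0$. Since $\Pr(i_1\in B\mid i_0\in B)\le\delta$, Lemma A.3 yields
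$$\Pr(E\mid\xi)\ge\delta\,(1-50\rho-\delta).$$
Lemma A.2 gives $\rho\ge\kappa\delta/(3\delta+(1-\delta)^{-1})\ge\delta/5$. Also $\rho\le\Pr(X(A)\ge0\mid\xi)$. Therefore, for almost every $\xi$,
$$\mathbf 1_{W_m\ge0}\le\Pr(E\mid\xi)/\delta+55\Pr(X(A)\ge0\mid\xi).$$
Taking expectations and using (5),
$$a_m\le\mathbb E\big[\mathbf 1_{X(A)\ge0}\,f(s)\big]+55a_n.\tag{6}$$

Let $q_0=\varepsilon^{1/n}$. For $s\ge q_0$, we have $f(s)\le V$. For $s<q_0$,
$$f(s)\le m(1-s)q_0^{d-1}\le V+m(q_0-s).$$
Since $\Pr(s\le x)=x^n$,
$$m\,\mathbb E(q_0-s)_+=\frac{m\,q_0^{n+1}}{n+1}\le2\varepsilon.$$
So (6) gives $a_m\le(V+55)a_n+2\varepsilon$ for every law. Averaging over the mixture gives $C_\varepsilon\le V+57$.

Finally, $\sup_\varepsilon U=m/n$ and $\sup_\varepsilon V=f(1-1/d)$. This proves the statement about $C(n,m)$. ∎

### A.4 Proof of Theorem 3.2

We use the following result.

**Lemma A.4** (Liu [2026, Theorem 1.1]; for $N\ge4k$, Fan and Chen [2026, Theorem 1.1]). *If $3N>10k$ and $N$ real numbers have nonnegative total, then at least a fraction $k/N$ of their $k$-subsets have nonnegative sum.*

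Let $m>7n/3$ and $N=m+n$, so that $3N>10n$. Draw $N-1$ i.i.d. variables and append minus their sum as an $N$-th entry. The total is zero.

A uniform $n$-subset contains the appended entry with probability $n/N$. In that case, its sum is minus the sum of the $m$ i.i.d. variables outside it. Otherwise, its sum is a sum of $n$ i.i.d. variables. Averaging Lemma A.4 therefore gives
$$\frac nN\le\frac nN\Pr(W_m\le0)+\frac mN\Pr(W_n\ge0).$$
Equivalently, $\Pr(W_m>0)\le(m/n)a_n$.

Applying this to $X_i+\eta$ with $\eta>0$ gives $a_m\le(m/n)\Pr(W_n\ge-n\eta)$. Letting $\eta\downarrow0$ gives $a_m\le(m/n)a_n$. For $m=2n$, the same inequality is a union bound over two blocks. Lemma A.1 transfers it to $R_m$, and Theorem 3.1 gives the matching lower bound.

For $n<m<2n$, let $X=m-2$ with probability $p$, and $X=-2$ otherwise. Since $1<2n/m<2$, each of $W_n\ge0$ and $W_m\ge0$ holds exactly when that sum has at least two positive terms. Hence $a_m/a_n\to\binom m2/\binom n2$ as $p\to0$. ∎

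### A.5 Proofs of Theorem 3.3 and Proposition 3.4

**Theorem 3.3.** If $j$ independent blocks of size $m$ have nonnegative sums, so does their union. Hence $a_m^j\le a_{jm}$. By Jensen's inequality,
$$R_m^j\le R_{jm}\le C(n,jm)R_n.$$
Under $P_{m,p}$ with $p\to0$, (1) gives $a_m\sim mp$ and $a_n\sim\binom njp^j$. So the exponent is optimal. ∎

**Proposition 3.4.** Take orthonormal vectors $e_0,\dots,e_D$, one model with $\phi_h=e_0$, and two equally likely tasks. The task with smaller $v^*$ has the constant feature $e_0+(n+\frac12)^{-1/2}e_1$. The other has feature $e_0+e_i$, with $i$ uniform in $[D]$.

For $y\perp e_0$, the score of an averaged feature $e_0+y$ is strictly increasing in $\|y\|$. On the second task, $\|y\|^2\ge1/K$, with equality when the $K$ indices are distinct. Since
$$\frac1m<\frac1{n+1/2}<\frac1n,$$
we get $\tilde R_n=0$ and $\tilde R_m\ge1-\binom m2/D$. Take $D$ large. ∎

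### A.6 Proof of Theorem 4.1

**Upper bounds.** Let $\tau=\min\{k\ge1:W_k\ge0\}$. If $W_k\ge0$, at most one cyclic shift of $(X_1,\dots,X_k)$ has all its proper partial sums negative. Indeed, two such shifts would cut the cycle into two arcs of negative sum.

All $k$ shifts have the same law, so $\Pr(\tau=k)\le a_k/k$. Thus
$$a_m\le\Pr(\tau\le m)\le\sum_{k\le m}\frac{a_k}k.\tag{7}$$
Averaging shows that the harmonic schedule has factor at most $H_{K_1}$.

The middle term of (7) covers adaptive stopping. For a zoo with a unique best model, replace "negative" by "in the convex cone of feature sums on which that model strictly wins". The cone is closed under addition, so the same argument applies. The lower bounds below use zoos of two models, so they apply as well.

For part 2, write $m=kt+r$ with $k\ge0$ and $2t\le r<3t$. Apply (7) to sums of blocks of size $t$, and apply (3) to the remainder. A union bound gives
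$$a_m\le\sum_{i\le\lfloor K_1/t\rfloor}\frac{a_{it}}i+17a_t.$$
Normalizing these coefficients gives the required schedule.

**Lower bounds.** Suppose $\pi$ has finite factor $\Lambda$, and put $T_m=\sum_{k\le m}k\pi_k$. Fix $m\in[K_0,K_1]$ and use $P_{m,p}$ with $p\to0$. By (1), $a_k/p$ tends to $k$ for $k\le m$ and to $0$ for $k>m$. Markov's inequality gives $a_k/p\le m$ for all $k$. By dominated convergence,
$$T_m\ge m/\Lambda\qquad(K_0\le m\le K_1).\tag{8}$$
Summation by parts now yields
$$1\ge\sum_{k\le K_1}\pi_k=\frac{T_{K_1}}{K_1}+\sum_{m<K_1}\frac{T_m}{m(m+1)}\ge\frac{1+H_{K_1}-H_{K_0}}\Lambda.$$
This proves the lower bounds in parts 1 and 2.

If $K_0=1$ and $\Lambda=H_{K_1}$, every inequality in (8) must be an equality. Taking differences gives $k\pi_k=1/H_{K_1}$ for all $k\le K_1$, which proves uniqueness.

Finally, for a point mass at $n$, (8) forces $n\le K_0$ and $\Lambda\ge K_1/n$. This proves part 3. ∎
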